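# Failure of Smooth Fit and Corners of the Free Boundary in an Investment Model with Singular Transactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite horizon investment-consumption model with one bond, one stock and proportional transaction costs. The utility is smooth, nonnegative and of bounded relative risk aversion, but need not be a power. We analyze the free boundaries at all points where the stock holding is positive, the bond holding is nonzero and consumption exceeds the interest on the bond. There, the buy boundary is $C^1$, and the value function is $C^2$ across it exactly where its tangent is not parallel to the stock axis. The value function is $C^2$ across the sell boundary, which is Lipschitz but can have corners. For suitable market coefficients and all small costs, both singularities occur for the analytic utility $3c^{1/3}+\frac32c^{2/3}$. The smoothness known for power utilities therefore does not extend to general ones.

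## 1. Introduction

For a power utility, the no-transaction region of an investor who pays proportional costs is a wedge. For other utilities it is bounded by two unknown curves, which Tourin and Zariphopoulou (1994) computed numerically. We ask whether these curves are smooth, and whether the value function is $C^2$ across them, as the principle of smooth fit predicts. Both answers are negative, and we identify where the singularities form.

We first recall the model. The holdings $x_t$ in the bond and $y_t$ in the stock obey

$$
\begin{cases}dx_t=(rx_t-c_t)\,dt-k_+\,dM_t+k_-\,dN_t,\\ dy_t=by_t\,dt+\sigma y_t\,dB_t+dM_t-dN_t.\end{cases}\tag{1.1}
$$

Here $B$ is a Brownian motion, $b>r>0$, $\sigma>0$, $k_+=1+\lambda$ and $k_-=1-\mu$, with $\lambda\ge0$, $0\le\mu<1$ and $\lambda+\mu>0$. A policy consists of an adapted consumption rate $c_t\ge0$ and adapted nondecreasing right continuous processes $M,N$. It is admissible if the state stays in the closure of $\Omega=\{x+k_+y>0,\ x+k_-y>0\}$. The *value function* is

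$$u(x,y)=\sup E\int_0^\infty e^{-\beta t}U(c_t)\,dt .$$

Put $\delta=b-r$, $\theta=\delta/\sigma$ and $m=\delta/\sigma^2$. Throughout, $U:[0,\infty)\to[0,\infty)$ is continuous, and for some $R,K>0$ and $\gamma\in(0,1)$,

$$
\begin{cases}U\in C^\infty(0,\infty),\quad 0<-cU''\le RU',\quad U'(0+)=\infty,\quad U'(\infty)=0,\\ U(c)\le K(1+c)^\gamma,\qquad \beta>\gamma r+\dfrac{\gamma\theta^2}{2(1-\gamma)}.\end{cases}\tag{1.2}
$$

Let $I=(U')^{-1}$, $T=-U'/U''$ and $\tilde U(p)=\sup_{c}(U(c)-cp)$. The Hamilton-Jacobi-Bellman equation is

$$
\min\Big[\beta u-\tfrac12\sigma^2y^2u_{yy}-byu_y-rxu_x-\tilde U(u_x),\ k_+u_x-u_y,\ u_y-k_-u_x\Big]=0.\tag{1.3}
$$

Transactions move the state along the lines $x+k_\pm y=z$. Let $g_\pm(z)$ be the supremum of $u$ on such a line. The *buy region* $\Lambda_+$ and the *sell region* $\Lambda_-$ are the sets $\{u=g_\pm(x+k_\pm y)\}$, and the rest of $\Omega$ is the *no-transaction region* $\mathcal N$. On each line, $\Lambda_\pm$ is empty or is a half-line. The endpoints of these half-lines form the *buy* and *sell boundaries*.

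We write $\tau_\pm(z)$ for the bond holding at the endpoint. Thus $\tau_\pm'=0$ means that the boundary is tangent to the $y$ direction, which is the direction of the noise.

We shall see that $u$ is locally $C^{1,1}$ in $\Omega'=\Omega\cap\{y>0,\ x\ne0\}$. There we define the consumption rule $c=I(u_x)$, and we set

$$\mathcal O=\Omega'\cap\{c>rx\},\qquad \Theta=1-\frac{mT(c)}{c-rx}\quad\text{in }\mathcal O .$$

The first result holds for costs of any size.

**THEOREM 1.** *Assume (1.2). Let $P\in\mathcal O$ be the point of the buy or sell boundary with parameter $z_0$. Then the corresponding function $\tau_\pm$ is defined and Lipschitz near $z_0$, and $u_y$ is $C^1$ near $P$.*

*(i) Let $P$ be on the buy boundary. Then $\tau_+$ is $C^1$ near $z_0$. If $\tau_+'(z_0)\ne0$, then $\tau_+$ is $C^\infty$ near $z_0$ and $u$ is $C^2$ near $P$. If $\tau_+'(z_0)=0$, then $u_{xx}$ has no limit at $P$.*

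*(ii) Let $P$ be on the sell boundary. Then $u$ is $C^2$ near $P$, and one of the following holds.*

* *(a) $\tau_-$ is $C^\infty$ near $z_0$ and $\tau_-'(z_0)\ne0$.*
* *(b) $P$ is a corner: $\tau_-$ is $C^\infty$ up to $z_0$ from each side, and $\tau_-'(z_0-)>0>\tau_-'(z_0+)$.*
* *(c) $\Theta(P)\le5-2\sqrt6$, Merton's relation $k_-y=-mg_-'/g_-''$ holds at $P$, and $\tau_-(z)\le\tau_-(z_0)+C(z-z_0)^2$ near $z_0$.*

The second result detects singularities from the frictionless problem. Let $v(z)$ be its value function. Its optimal stock holding, bond holding and consumption are $\pi=-mv'/v''$, $x_M=z-\pi$ and $c_M=I(v')$.

**THEOREM 2.** *Assume (1.2), and let $x_M$ have a strict local maximum at $z_*$, with $x_M(z_*)\neq0$. Then $c_M>rx_M$ at $z_*$. For all sufficiently small $\lambda+\mu>0$, the buy boundary contains a point of $\mathcal O$ at which $u_{xx}$ has no limit. If moreover*

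$$\Theta_*:=1-\frac{mT(c_M)}{c_M-rx_M}\Big|_{z_*}>5-2\sqrt6,$$

*then for all sufficiently small $\lambda+\mu>0$ the sell boundary has a corner. These points tend to $(x_M(z_*),\pi(z_*))$ as $\lambda+\mu\to0$.*

This applies to the utility in Figure 2 of Tourin and Zariphopoulou (1994).

**THEOREM 3.** *Let $U(c)=3c^{1/3}+\frac32c^{2/3}$ and $\beta>\beta_0:=\frac23r+\theta^2$.*

*(i) If $\frac13<m<\frac23$, then for all sufficiently small costs $u$ is not $C^2$ in the open first quadrant.*

*(ii) If $m=\frac12$, $r\le\sigma^2$ and $\beta$ is close enough to $\beta_0$, then for all sufficiently small costs the sell boundary has a corner in that quadrant.*

We turn to earlier work. Davis and Norman (1990) solved the problem for power and logarithmic utilities. For power utilities, Shreve and Soner (1994) proved that $u$ is $C^2$ off the axes. Dai and Yi (2009) and Dai, Jiang, Li and Yi (2009) treated finite horizons by passing to an obstacle problem for a derivative of $u$. All these papers rely on homotheticity. For general utilities, Soner and Touzi (2013) obtained the small cost expansion. The leading term of the width of $\mathcal N$ in that expansion vanishes where $\pi'=1$, which is where our singularities appear.

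For nondegenerate singular control, smooth fit goes back to Soner and Shreve (1989). Chen and Qian (2026) prove $C^{2,\alpha}$ regularity for a broad class of concave, uniformly elliptic problems. Jeon, Kim and Oh (2026) prove $C^{2,1}$ regularity for two stocks and power utility, again under uniform ellipticity. Their no-trade region has vertices where two constraints bind, whereas only one constraint binds at our corners. Smooth fit is known to fail in some other degenerate models; see Guo and Tomecek (2009) and, for nonconvex costs, De Angelis, Ferrari and Moriarty (2015). In Theorem 3 the problem is concave and the data are analytic.

Our approach is to read (1.3) as a parabolic obstacle problem in which the bond holding is the time variable. The sell boundary then behaves like a melting front and the buy boundary like a supercooled one. For such fronts see Fasano and Primicerio (1981), Herrero and Velázquez (1996), and Blanchet, Dolbeault and Monneau (2006). The last paper studies the continuity of the time derivative and proves it in the melting case. Here the coefficients depend on the solution, and the source term may vanish on the free boundary.

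Several tools are borrowed. Lemma 3.2 is a standard device for the obstacle problem (Caffarelli (1998)). The comparison of pure and mixed second derivatives in Proposition 3.1 has elliptic counterparts in Chen and Qian (2026) and, with a minimized curvature, in Jeon, Kim and Oh (2026). The bootstrap in Proposition 4.1 follows Schaeffer (1976).

Section 2 contains two preliminary estimates, and Section 3 derives the obstacle problem. Section 4 treats boundary points where its source is positive. Section 5 treats the remaining points and completes Theorem 1. Theorems 2 and 3 are proved in Section 6, and Section 7 concludes.

## 2. First properties of the value function

We use the following known results.

* The function $u$ is finite, concave, continuous on $\bar\Omega$, strictly increasing in $x$, and a viscosity solution of (1.3) in $\Omega$ (Tourin and Zariphopoulou (1994), Propositions 2.1, 2.2 and Theorem 3.2).
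* The function $v$ is smooth, $v'>0>v''$, $v(0+)=U(0)/\beta$, and $\beta v=\frac12\delta\pi v'+rzv'+\tilde U(v')$. The inverse of $v'$ is
$$Z(p)=E\int_0^\infty e^{-\beta t}L_t\,I(pL_t)\,dt,\qquad L_t=e^{(\beta-r-\theta^2/2)t-\theta B_t},\tag{2.1}$$
and the optimal wealth is $Z(v'(z)L_t)$ (Karatzas, Lehoczky, Sethi and Shreve (1986)).
* Strong solutions of uniformly parabolic equations with Lipschitz leading coefficients and bounded lower order terms obey the weak, strong and local maximum principles, Hopf's lemma, Harnack's inequality and the $L^p$ estimates. For Hölder data they obey the Schauder estimates (Lieberman (1996)).

For $k\in[k_-,k_+]$, the process $x_t+ky_t$ is a frictionless wealth process with extra withdrawals. Hence $u(x,y)\le v(x+ky)$. In particular $g_\pm$ are finite and concave, and $u=U(0)/\beta$ on $\partial\Omega$. Since $u>U(0)/\beta$ in $\Omega$ and $u$ is monotone along transaction lines, the half-lines of Section 1 have their endpoints in $\Omega$.

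**PROPOSITION 2.1.** *The functions $g_\pm$ are locally $C^{1,1}$ in $(0,\infty)$, and $u$ is locally $C^{1,1}$ in $\Omega'$. In $\mathcal N\cap\Omega'$ the first expression in (1.3) vanishes in the classical sense.*

*Proof.* We have $c^2|U''|\le RcU'\le RU$. Multiplying a policy by $1\pm s$ therefore gives, for small $s$,

$$u((1+s)X)+u((1-s)X)\ge(2-4Rs^2)\,u(X).\tag{2.2}$$

The concave functions $g_\pm$ inherit this inequality, so they are locally $C^{1,1}$.

For differentiability we use the superdifferential argument of Chen and Dai (2013). Let $X=(x,y)\in\Omega'$. By (2.2), the superdifferential of $u$ at $X$ lies on a line $\{p\cdot X=\text{const}>0\}$. Suppose it is a nontrivial segment. Its midpoint $p$ satisfies both gradient constraints strictly, and its direction $e$ has $e_2\ne0$ because $x\ne0$. For every $n$, the function $u(X)+p\cdot\xi-n(e\cdot\xi)^2$ touches $u(X+\xi)$ from above at $\xi=0$. For large $n$ this contradicts the subsolution property. Hence $u\in C^1(\Omega')$, and there $\Lambda_\pm=\{u_y=k_\pm u_x\}$.

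In $\mathcal N\cap\Omega'$, $u$ is now a viscosity solution of $u_{yy}=\Psi(x,y)$ with $\Psi$ continuous. Adding $\pm n(x-x_0)^2$ to test functions shows that the same holds on each vertical line, so the equation holds classically. On $\Lambda_\pm$ we have $u_y=k_\pm g_\pm'(x+k_\pm y)$. The continuous function $u_y$ is thus Lipschitz on vertical lines, locally uniformly.

The convex function $u(X)+Du(X)\cdot\xi-u(X+\xi)$ is consequently at most $C|\xi|^2$ in the two independent directions $X$ and $(0,1)$. By convexity it is so in all directions. ∎

**PROPOSITION 2.2.** *The function $H=\beta u-\tilde U(u_x)-r(xu_x+yu_y)$ is nonnegative in $\Omega'$.*

*Proof.* Fix $c_0>0$ and a small $s>0$. Let $(c',M',N')$ be admissible for

$$X'=\big(e^{rs}x-c_0(e^{rs}-1)/r,\ e^{rs}y\big),$$

with state $(x_t',y_t')$. Starting from $(x,y)$, trade according to $e^{-rs}(M',N')$. Consume $c_0$ before time $s$ and $c'_{t-s}$ afterwards. Then $y_t=e^{-rs}y_t'$ and

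$$x_t-e^{-rs}x_t'=\int_t^{t+s}e^{r(t-t')}c_{t'}\,dt'\ge0,$$

so this policy is admissible. Hence $u(x,y)\ge(1-e^{-\beta s})U(c_0)/\beta+e^{-\beta s}u(X')$. Differentiate at $s=0$ and optimize over $c_0$. ∎

*Remark.* If $v(x)<xU'(rx)$ for all $x>0$, then $\mathcal O=\Omega'$. Indeed, for $x,y>0$ and $k=u_y/u_x$, concavity gives $(x+ky)u_x\le u\le v(x+ky)$, so $u_x\le v(x)/x$. For the utility of Theorem 3 this condition holds when $\beta$ is large.

## 3. The obstacle problem

Fix a sign $\varepsilon=\pm1$ and omit it from $k,g,\tau,\Lambda$. We use the coordinates $(x,z)$ with $z=x+ky$, and write

$$Y=z-x=ky,\qquad f(x,z)=u(x,y),\qquad q=f_z,\qquad W=f_x,\qquad w=\varepsilon W\ge0 .$$

Then $u_x=q+W$, $u_y=kq$ and $\Lambda=\{\varepsilon(x-\tau(z))\ge0\}$. In $\Omega'$ we also have $\Lambda=\{w=0\}$. The equation in $\mathcal N\cap\Omega'$ becomes

$$
f_{zz}=F(x,z,f,q,W):=\frac{2(H-\delta Yq)}{\sigma^2Y^2},\qquad H=\beta f-\tilde U(q+W)-r(zq+xW).\tag{3.1}
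$$

Subscripts on $F$ denote partial derivatives in its five arguments, evaluated along $f$. They are locally Lipschitz functions of $(x,z)$. Put

$$a=F_W=\frac{2(c-rx)}{\sigma^2Y^2},\qquad \mathcal P=a\,\partial_x-\partial_{zz}+F_q\,\partial_z+F_f,\qquad G=\varepsilon F_x .$$

In $\mathcal O$ the operator $\mathcal P$ is parabolic with time $x$, and $F_f>0$. In $\mathcal N\cap\mathcal O$, (3.1) is a smooth parabolic equation whose solution has Lipschitz $f_x$ and $f_{zz}$. Difference quotients and Schauder estimates give $f\in C^\infty$ there, and $\mathcal Pw=-G$.

At points where $W=0$,

$$
F_x=\frac{2(2H-\delta Yq)}{\sigma^2Y^3},\qquad F_{xx}=\frac{2(6H-2\delta Yq)}{\sigma^2Y^4},\qquad 2F_x^2-FF_{xx}=\frac{8H^2}{\sigma^4Y^6}.\tag{3.2}
$$

In particular $G=S$ on $\Lambda\cap\Omega'$, where

$$
S=\varepsilon\,\frac{2\delta g'}{\sigma^2Y^3}\,(x-\bar x(z)),\qquad \bar x=z-\frac{2h}{\delta},\qquad h=\frac{\beta g-\tilde U(g')}{g'}-rz.\tag{3.3}
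$$

**LEMMA 3.1.** *Near each point of $\Lambda\cap\mathcal O$, $w_x$ and $w_{zz}$ are bounded and*

$$\mathcal Pw=-G\,\mathbf 1_{\{w>0\}}\quad\text{a.e.}\tag{3.4}$$

*Moreover, $G\ge0$ on $\Lambda\cap\mathcal O$.*

*Proof.* Let $\Gamma(x,z)=g'h-\delta Yg'-\frac12\sigma^2Y^2g''$. The concave functions $f$ and $g$ are twice differentiable a.e., with the same second order expansion a.e. on $\Lambda$. By the supersolution property and Fubini's theorem, for a.e. $z$ we have $\Gamma(\cdot,z)\ge0$ on the half-line in $\Lambda$.

We claim that $\Gamma\le0$ at the endpoint $(x_0,z_0)$ whenever $g$ is twice differentiable at $z_0$. Let $\phi(z)$ be the second order Taylor polynomial of $g$ at $z_0$, plus $\eta(z-z_0)^2$. Maximize

$$f-\phi-\varepsilon\eta'(x-x_0)$$

over a small box centered at $(x_0,z_0)$. In this box $f-\phi\le0$, with equality only on the half-line. The maximizers satisfy $\varepsilon(x-x_0)\le0$, so they converge to $(x_0,z_0)$ as $\eta'\downarrow0$. At these points the test function satisfies both gradient constraints strictly. The subsolution property gives the claim on letting $\eta'$, and then $\eta$, tend to zero.

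Thus, for a.e. $z$, $\Gamma$ vanishes at the endpoint. Near a point of $\Lambda\cap\mathcal O$ we have, a.e.,

$$f_{zz}=F-\frac{2\Gamma}{\sigma^2Y^2}\mathbf 1_\Lambda .$$

For a.e. $z$ the subtracted term is Lipschitz in $x$, with derivative $F_x\mathbf 1_\Lambda$. Differentiating in $x$ in the sense of distributions gives (3.4). Since $w$ is Lipschitz, $w_{zz}$ is bounded.

Next we check the sign of $G$ for a.e. $z$. If the endpoint has $Y>0$, then $\varepsilon\partial_x(\Gamma/Y^2)\ge0$ there. This says $\varepsilon(\tau-\bar x)\ge0$, so $S\ge0$ wherever the half-line has $Y>0$. A buy half-line whose endpoint has $Y\le0$ misses $\Omega'$. A sell half-line cannot have such an endpoint, because $\partial_Y\Gamma<0$ for $Y\le0$. Hence $G\ge0$ a.e. on $\Lambda\cap\Omega'$.

Finally, suppose $G<0$ at some point of $\Lambda\cap\mathcal O$. Then $\mathcal Pw\ge0$ nearby. By the strong maximum principle $w$ vanishes on an open set where $G<0$, a contradiction. ∎

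By interpolation, $w_z$ is Lipschitz in $z$ and $\frac12$-Hölder in $x$. It vanishes on $\Lambda$.

For $X=(x,z)$ let $Q_\rho(X)=(x-\rho^2,x]\times(z-\rho,z+\rho)$. All cylinders below have $\rho\le1$, and their closures lie in $\mathcal O\setminus\Lambda_{-\varepsilon}$. We fix $\kappa_0>0$ such that $\kappa_0(a+2+2|F_q|)\le1$ in the region considered.

**LEMMA 3.2.** *Let $X\in\mathcal N$, and let $\mathcal D$ be the component of $\mathcal N\cap Q_\rho(X)$ containing $X$. Suppose that, for some $C_0\ge0$ and $\omega>0$,*

$$(\mathcal P+C_0)\varphi\ge\omega\quad\text{and}\quad\varphi\ge-\kappa_0\omega\rho^2\quad\text{in }\mathcal D,$$

*and that $\liminf\varphi\ge0$ at the points of $\Lambda\cap\partial\mathcal D$. Then $\varphi(X)\ge0$.*

*Proof.* The function $\varphi(x',z')+\kappa_0\omega\big((z'-z)^2+x-x'\big)$ is a supersolution of $\mathcal P+C_0$. Its lower limit on the parabolic boundary of $\mathcal D$ is nonnegative. ∎

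The choice $\varphi=-w$ gives

$$G\ge\omega\ \text{ and }\ w\le\kappa_0\omega\rho^2\ \text{ in }Q_\rho(X)\quad\Longrightarrow\quad w(X)=0.\tag{3.5}$$

From here to the end of Section 5, $P=(x_0,z_0)\in\mathcal O$ with $x_0=\tau(z_0)$, and we work near $P$.

**LEMMA 3.3.** *$H(P)>0$.*

*Proof.* For $\varepsilon=1$ this follows from $G(P)\ge0$ and (3.2). Let $\varepsilon=-1$, and suppose $H(P)=0$. Then $F(P)<0$.

In $\mathcal N$ we have $H=\frac12\sigma^2(y\partial_y)^2u+(\delta-\frac12\sigma^2)y\partial_yu$. Applying $y\partial_y$ once and twice to the equation for $u$ gives

$$\mathcal PH=\tilde U''(u_x)\,(W_z+F)^2 .$$

This is bounded below by a positive constant in $\mathcal N$ near $P$. Also, since $W_x\le0$, we have a.e.

$$\partial_xH=(\beta-r)W+(c-rz)W_z+(c-rx)W_x\le C(w+|w_z|).\tag{3.6}$$

Minimize $\varphi=H+\eta(z-z_0)^2-\eta'(x-x_0)$ over a small box $|x-x_0|,|z-z_0|\le\rho$. Take $\eta$ so small that $\mathcal P\varphi>0$ in $\mathcal N$ for all $\eta'\in(0,\eta)$. The minimum is nonpositive and $H\ge0$, so a minimizer has $x\ge x_0$ and $\eta(z-z_0)^2\le\eta'\rho$.

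For small $\eta'$ the minimizer is not in $\mathcal N$, since there we would have $\mathcal P\varphi\le0$. It therefore lies in $\Lambda$, and it has $x<x_0+\rho$ because $(x_0+\rho,z_0)\in\mathcal N$. At such a point $w=w_z=0$, so by (3.6) $\varphi$ is strictly decreasing in $x$. This is a contradiction. ∎

Define $\zeta=-f_{xx}\ge0$ in $\mathcal N$ and $\zeta=0$ on $\Lambda$. This function is bounded near $P$.

**PROPOSITION 3.1.** *Near $P$ we have $|w_z|\le C\zeta$. The function $\tau$ is Lipschitz near $z_0$, and $f_{zz}$ and $f_{xz}$ are continuous near $P$.*

*Proof.* Differentiating (3.1) twice shows that, in $\mathcal N$, $\mathcal Pw_z$ is bounded and

$$\mathcal P\zeta=D^2F[e,e]=F_{xx}+O(w+|w_z|+\zeta),\qquad e=(1,0,W,W_z,-\zeta).\tag{3.7}$$

Since $W_{zz}=F_x+O(w+|w_z|+\zeta)$, we also have

$$\mathcal P(w_z^2)=-2F_x^2+O(w+|w_z|+\zeta).$$

Concavity gives $F\le0$ and $w_z^2\le|F|\zeta$ in $\mathcal N$. By Lemma 3.3 and (3.2), $2F_x^2+|F|F_{xx}>0$ at $P$. Hence there is $\kappa>0$ with

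$$\kappa|F|<1\quad\text{and}\quad F_{xx}+2\kappa F_x^2>0\quad\text{at }P .$$

(Take $\kappa$ just below $1/|F(P)|$, or large if $F(P)=0$.) Put $\hat\zeta=\zeta-\kappa w_z^2$. In $\mathcal N$ near $P$,

$$\zeta/C\le\hat\zeta\le\zeta,\qquad(\mathcal P+C_0)\hat\zeta\ge\omega>0.\tag{3.8}$$

Apply Lemma 3.2 to $\hat\zeta\pm\eta w_z$, with $\rho$ fixed and $\eta$ small. This gives $|w_z|\le C\zeta$.

It follows that $w$ is monotone in a cone of directions around the $x$ axis, so $\tau$ is Lipschitz. By the proof of Lemma 3.1, $g''(z)$ equals the value of $F$ at $(\tau(z),z)$. Hence $f_{zz}$ is continuous, and so is $f_{xz}=W_z$. ∎

Thus $u_y$ is $C^1$ near $P$, and $u_{xx}$ differs from $-\zeta$ by a continuous function. Smooth fit is exactly the continuity of $\zeta$.

To estimate $\zeta$ from above we use the quotients

$$D_s(x,z)=\frac{w(x,z)-w(x+\varepsilon s,z)}{s},\qquad s>0 .$$

They are continuous, vanish on $\Lambda$, and converge to $\zeta$ as $s\to0$. Since $G\ge0$ on $\Lambda$ and the coefficients are Lipschitz, (3.4) gives

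$$0\le D_s\le C,\qquad\mathcal PD_s\le C\quad\text{a.e. near }P,\tag{3.9}$$

uniformly in $s$. The local maximum principle then yields

$$\zeta(X)\le C\rho^{-3}\int_{Q_\rho(X)}\zeta+C\rho^2.\tag{3.10}$$

**PROPOSITION 3.2.** *If $\varepsilon=-1$, then $\zeta(X)\to0$ as $X\to P$.*

*Proof.* We have $D_s(x,z_0)=0$ for $x\le x_0$. By (3.9) and a boundary barrier on each side of this segment, $D_s\le C|z-z_0|$ for $x\le x_0$. For $x\ge x_0$ and any $\eta>0$, comparison gives $D_s\le\eta+C_\eta\big((z-z_0)^2+C(x-x_0)\big)$. Let $s\to0$. ∎

## 4. Points where the source is positive

**PROPOSITION 4.1.** *Suppose $G(P)>0$ and $\zeta(X)\to0$ as $X\to P$. Then one of the following holds.*

* *$\tau$ is $C^\infty$ near $z_0$, $\tau'(z_0)\ne0$, and $u$ is $C^2$ near $P$.*
* *$\varepsilon=-1$ and $P$ is a corner.*

*Proof. Step 1: reduction to one side.* By (3.4), $w_{zz}\ge\omega>0$ in $\mathcal N$ within a small open box around $P$. Hence $w$ is convex in $z$, and its zero set $J(x)$ at time $x$ is an interval. We claim that one of the following holds:

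* (A) some $z_1\ne z_0$ belongs to $J(x)$ for all $x$ near $x_0$;
* (B) $\varepsilon=-1$ and $J(x_0)=\{z_0\}$.

Let $\varepsilon=1$. If $J(x)$ were empty for all $x<x_0$, we could apply Lemma 3.2 to $\hat\zeta-\eta$, using (3.8). This would give $\zeta(x,z_0)\ge\eta$ as $x\uparrow x_0$, contrary to the hypothesis. Since $J(x)$ increases with $x$ and omits $z_0$ for $x<x_0$, (A) holds.

Let $\varepsilon=-1$ and $J(x_0)\ne\{z_0\}$. Choose $z_1\ne z_0$ in the interior of $J(x_0)$. Then $w=0$ near $z_1$ for $x\le x_0$, and (3.5) gives (A).

In case (A) assume $z_1<z_0$, the other case being symmetric. In case (B) restrict attention to $x\le x_0$, $z\ge z_0$; the side $z\le z_0$ is treated in the same way. In the region retained, $w_z\ge0$. Integrating $(w_z^2)_z\ge2\omega w_z$ from the zero set gives $w\le w_z^2/(2\omega)$.

*Step 2: a Lipschitz graph over $x$.* Fix $K_1$ so large that $\mathcal P(w_z-K_1w)\ge1$ in $\mathcal N$. Near $P$ we have $w_z-K_1w\ge0$, by Step 1. By (3.9), Lemma 3.2 applies to

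$$K_2(w_z-K_1w)-D_s$$

with $\rho$ fixed and $K_2$ large, independently of $s$. With Proposition 3.1 we obtain

$$w_z/C\le\zeta\le Cw_z .$$

The free boundary is therefore a graph $z=l(x)$ with $l$ bi-Lipschitz, and $\zeta$ vanishes continuously on it. In case (A), $u$ is thus $C^2$ near $P$.

*Step 3: smoothness.* Put $\xi=z-l(x)$, and regard $V=(x,z,f,q,W,W_z,\zeta)$ as a function of $(x,\xi)$ for $\xi\ge0$. Equation (3.7) becomes

$$a\zeta_x-\zeta_{\xi\xi}+(F_q-al')\zeta_\xi+F_f\zeta=D^2F[e,e],\qquad\zeta|_{\xi=0}=0.\tag{4.1}$$

The coefficients and the right side are smooth functions of $(V,l')$. They are bounded, and $a$ is Lipschitz. By the $L^p$ estimates, $\zeta$ and $\zeta_\xi$ are Hölder continuous up to $\xi=0$.

In the new variables, $\partial_xW_z=-\zeta_\xi+l'W_{zz}$. On $\xi=0$ we have $W_z=0$ and $W_{zz}=F_x\ne0$. Hence

$$l'=(\zeta_\xi/F_x)|_{\xi=0}.\tag{4.2}$$

So $V$ and $l'$ lie in a parabolic Hölder class $\mathcal H^\alpha$.

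Suppose they lie in $\mathcal H^{j+\alpha}$. The Schauder estimates for (4.1) give $\zeta\in\mathcal H^{j+2+\alpha}$. By (3.1) and (3.4), the first derivatives of the other components of $V$ are smooth functions of $(V,l',\zeta_\xi)$. Hence $V\in\mathcal H^{j+1+\alpha}$, and (4.2) gives the same for $l'$.

By induction $l$ is $C^\infty$, and $l'\neq0$. In case (B) the estimates hold up to the final time $x_0$. We then have two smooth arcs reaching $P$ from opposite sides with finite nonzero slopes, which is a corner. ∎

**PROPOSITION 4.2.** *Suppose $\varepsilon=1$, $G(P)>0$ and $\limsup_{X\to P}\zeta(X)>0$. Then the Lipschitz constant of $\tau$ on $[z_0-\rho,z_0+\rho]$ tends to zero with $\rho$.*

*Proof.* Let $w_\rho(t,\xi)=\rho^{-2}w(x_0+\rho^2t,z_0+\rho\xi)$. The derivatives $\partial_tw_\rho$ and $\partial_{\xi\xi}w_\rho$ are bounded, and $w_\rho=\partial_\xi w_\rho=0$ at the origin. Along a sequence $\rho\to0$, $w_\rho$ converges locally uniformly in $\mathbb R^2$ to some $w_0$.

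The rescalings of $\zeta$ converge weakly-$*$ to $\zeta_0=-\partial_tw_0\ge0$. By (3.7), the convergence is locally uniform in $\{w_0>0\}$, where $a(P)\partial_t\zeta_0=\partial_{\xi\xi}\zeta_0$. Letting $X\to P$ in (3.10) and rescaling gives

$$\inf_{n>0}\ n^{-3}\int_{Q_n(0)}\zeta_0>0.\tag{4.3}$$

We claim that $\zeta_0>0$ wherever $w_0>0$. Suppose instead that $\zeta_0(t_1,\xi_1)=0<w_0(t_1,\xi_1)$. Let $J$ be the component of $\{w_0(t_1,\cdot)>0\}$ containing $\xi_1$. Then $w_0>0$ on $(-\infty,t_1]\times J$, and $\zeta_0=0$ there by the strong maximum principle.

If $J=\mathbb R$, this contradicts (4.3). Otherwise let $\xi_2$ be an endpoint of $J$. Then $w_0(t,\xi_2)=0$ for all $t$. By (3.9), $w_0(t,\xi)-w_0(t+s,\xi)$ is a bounded nonnegative subsolution of the limiting heat equation, and it vanishes on $\xi=\xi_2$. Comparison on each half-line, from an initial time tending to $-\infty$, shows that it is identically zero. This again contradicts (4.3), and the claim follows.

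Put $\omega=G(P)/2$. By the claim and compactness, there is $\eta>0$ such that, for small $\rho$ in the sequence,

$$\zeta-\eta\rho^{-2}w\ge-\tfrac12\kappa_0\eta\omega\qquad\text{for }|x-x_0|\le2\rho^2,\ |z-z_0|\le2\rho .$$

On this set $|w_z|\le C\rho$. Given $K_1>0$, let $\varphi=\zeta-\eta\rho^{-2}w\pm K_1w_z$. For small $\rho$ in the sequence,

$$\mathcal P\varphi\ge\tfrac34\eta\omega\rho^{-2},\qquad\varphi\ge-\tfrac34\kappa_0\eta\omega$$

in $\mathcal N$. Lemma 3.2 gives $K_1|w_z|\le\zeta$ in a neighborhood of $P$. Since $K_1$ is arbitrary, the proof is complete. ∎

## 5. Points where the source vanishes

At these points the equation itself determines the curvature of $\{S=0\}$.

**LEMMA 5.1.** *If $G(P)=0$, then $Y=-mg'/g''$ at $P$ and*

$$\bar x(z)=x_0-\tfrac12a(P)\Theta(P)(z-z_0)^2+o((z-z_0)^2).$$

*Proof.* Let $A=-g''/g'$. Along the boundary write $Y=z-\tau(z)$ and $c=I(g')$. Differentiation gives

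$$h'=\beta-r+(h+rz-c)A,\qquad c'=T(c)A.\tag{5.1}$$

Since $g''=F$ on the boundary,

$$A=\frac{2(\delta Y-h)}{\sigma^2Y^2}=\frac{\delta^2}{2\sigma^2h}-\frac{(\delta Y-2h)^2}{2\sigma^2hY^2}.$$

The function $\delta Y-2h$ is Lipschitz and vanishes at $z_0$. Hence, at $z_0$, we have $A=m/Y$, and $A$ is differentiable with $A'=-Ah'/h$. By (5.1), $h''(z_0)$ exists.

The set $\{S<0\}$ therefore contains a disc tangent to its boundary at $P$. It lies in $\mathcal N$ by Lemma 3.1. Integrating $|w_z|\le C\zeta$ in $x$ gives $|q-g'|+|f-g|\le Cw$, so $G=S+O(w)$. Thus, for a bounded function $d_0$,

$$(\mathcal P+d_0)w=-S\,\mathbf 1_{\{w>0\}}\ge-S\quad\text{near }P.\tag{5.2}$$

If $\bar x'(z_0)\ne0$, Hopf's lemma in the disc contradicts $w_z(P)=0$. So $\bar x'(z_0)=0$, that is, $h'(z_0)=\delta/2$.

At $z_0$ we now have $A'=-A/Y$ and $h+rz-c=(\delta/2+r)Y-(c-rx_0)$. Differentiating (5.1) gives

$$\bar x''(z_0)=-\frac{2h''(z_0)}{\delta}=-\frac{2}{\sigma^2Y^2}\big(c-rx_0-mT(c)\big),\tag{5.3}$$

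which equals $-a(P)\Theta(P)$. ∎

**PROPOSITION 5.1.** *If $G(P)=0$, then $\varepsilon=-1$ and $\Theta(P)\le5-2\sqrt6$.*

*Proof.* Write $\Theta=\Theta(P)$, and note that $\Theta<1$. Put $t=(x-x_0)/a(P)$ and $\xi=z-z_0$, and multiply $w$ by a suitable positive constant. Then (5.2) reads

$$\mathcal Lw=\Sigma\,\mathbf 1_{\{w>0\}}\ge\Sigma,\qquad\Sigma=-\varepsilon\big(t+\tfrac12\Theta\xi^2\big)+o(|t|+\xi^2),$$

where $\mathcal L=(1+o(1))\partial_t-\partial_{\xi\xi}+O(1)\partial_\xi+O(1)$. Since $w\ge0$ and $w(0,0)=0$, Harnack's inequality gives, for small $\rho$,

$$w(-\rho^2/2,\xi)\le C_1\rho^4\qquad(|\xi|\le\rho).\tag{5.4}$$

*The case $\varepsilon=1$.* Choose $\Theta'$ with $\max(\Theta,0)<\Theta'<1$, and let $\psi=-t-\frac12\Theta'\xi^2$. Near the origin, $\mathcal L\psi<0$. On $\{\psi\ge0\}\setminus\{0\}$ we have $\Sigma>0$ near the origin, hence $w>0$ and $\mathcal Lw>0$.

Comparison in $\{\psi>0,\ t>-t_0\}$, with $t_0$ small, gives $w\ge\eta\psi$ for some $\eta>0$. Then $w(-\rho^2/2,0)\ge\eta\rho^2/2$, contradicting (5.4).

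*The case $\varepsilon=-1$.* Suppose that

$$\Theta>5-2\sqrt6=\max_{0\le s<1/2}\frac{2s(1-6s)}{1-2s}.$$

Then, for each $s\in[0,1]$, the conditions

$$\alpha>0,\qquad2\alpha(1-2s)<1,\qquad8\alpha s^2>s-\Theta/2\tag{5.5}$$

define a nonempty open interval of values of $\alpha$. For $s=1$ it is unbounded. By a partition of unity, choose a smooth function $\alpha(s)$ satisfying (5.5), with $\alpha(1)>4C_1$.

Let $\chi$ increase smoothly from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. Put

$$s(\xi)=\chi\big(\eta\log(\rho_0/\xi)\big),\qquad d=t+s(\xi)\xi^2,\qquad\psi=\alpha(s(\xi))\,d^2$$

on $\mathcal D=\{0<\xi<\rho_0,\ t\le0,\ d>0\}$. There $|t|\le\xi^2$, $d\le\xi^2$ and $|\xi s'|+|\xi^2s''|\le C\eta$. Hence

$$\mathcal L\psi=2\alpha(1-2s)\,d-8\alpha s^2\xi^2+(O(\eta)+o(1))\,\xi^2,$$

while

$$\Sigma=d+(\Theta/2-s)\,\xi^2+o(1)\,\xi^2 .$$

Here $o(1)\to0$ as $\rho_0\to0$. By (5.5), $\mathcal L\psi\le\Sigma\le\mathcal Lw$ in $\mathcal D$ when $\eta$ and $\rho_0$ are small. Since $\psi$ vanishes on the parabolic boundary of $\mathcal D$, we get $w\ge\psi$.

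For small $\xi$ we have $s=1$. Then $w(-\xi^2/2,\xi)\ge\alpha(1)\xi^4/4>C_1\xi^4$, contradicting (5.4). ∎

*Proof of Theorem 1.* The first assertions are in Proposition 3.1. In particular, all boundary points with parameter near $z_0$ lie in $\mathcal O$.

On the buy boundary, $G>0$ by Lemma 3.1 and Proposition 5.1. If $\zeta\to0$ at $P$, Proposition 4.1 gives smoothness and $\tau'(z_0)\ne0$. Otherwise Proposition 4.2 gives $\tau'(z_0)=0$. In that case $u_{xx}$ has no limit at $P$, because $\zeta=0$ in the interior of $\Lambda$, which accumulates at $P$. This alternative holds at all nearby boundary points, so $\tau$ is differentiable near $z_0$. Its derivative is continuous by the same two propositions. This proves (i).

On the sell boundary, Proposition 3.2 shows that $\zeta$ is continuous near $P$, so $u$ is $C^2$ there. If $G(P)>0$, Proposition 4.1 gives (a) or (b). If $G(P)=0$, then Lemma 5.1, Proposition 5.1 and the inequality $\tau\le\bar x$ give (c). ∎

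## 6. The case of small transaction costs

Put $\nu(n)=r+n(\beta-r)-\frac12\theta^2n(n-1)$.

*Proof of Theorem 2. Step 1: the frictionless turning point.* With $v$ in place of $g$, we have $h=\delta\pi/2$, $\bar x=x_M$ and $A=\delta^2/(2\sigma^2h)$. So (5.1) holds, and (5.3) holds at $z_*$. Since $x_M''(z_*)\le0$, we get $c_M-rx_M\ge mT(c_M)>0$ there. For later use, (5.1) with $h'=\delta/2$ also gives

$$c_M-rx_M=\nu(1/m)\,\pi\quad\text{at }z_*.\tag{6.1}$$

*Step 2: convergence of the value.* Let $\lambda+\mu\to0$. The functions $u$ are concave and satisfy $0\le u\le v(x+y)$, so they converge locally uniformly along subsequences. By the gradient constraints, a limit has the form $\bar u(x+y)$. It is locally $C^{1,1}$ by (2.2). By stability of supersolutions, for a.e. $z$, all $y$ and all $c\ge0$,

$$\beta\bar u\ge\tfrac12\sigma^2y^2\bar u''+(\delta y+rz-c)\bar u'+U(c).$$

Apply the Itô-Tanaka formula along the optimal frictionless wealth, which is positive and has positive volatility. Localization and $\bar u\ge0$ give $\bar u\ge v$. Hence $u\to v(x+y)$ locally uniformly. By concavity the gradients converge locally uniformly as well.

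*Step 3: convergence of the boundaries.* Fix a small closed box around $(x_M(z_*),z_*)$ on which $x\ne0$, $Y>0$ and $c_M(z)>rx$. For small costs it lies in $\mathcal O$, in the coordinates of either sign. The two coordinate systems converge to each other. Uniformly on the box, $a$ and $F_q$ stay bounded, and

$$w\to0,\qquad G\to\varepsilon\,\frac{2\delta v'}{\sigma^2Y^3}\,(x-x_M(z)).$$

Choose a compact interval $J$ around $z_*$ on which $z_*$ is the only maximizer of $x_M$, and over which the graph of $x_M$ lies in the interior of the box. Let $\eta>0$ be small. By Lemma 3.1, for small costs $\Lambda_\varepsilon$ misses the part of the box where $\varepsilon(x-x_M)\le-\eta$.

Now take $X=(x_M(z)+2\varepsilon\eta,z)$ with $z\in J$. A cylinder $Q_\rho(X)$ of fixed size misses $\Lambda_{-\varepsilon}$, and $G$ has a fixed positive lower bound on it. By (3.5), $X\in\Lambda_\varepsilon$ for small costs. Therefore $|\tau_\varepsilon-x_M|\le2\eta$ on $J$.

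*Step 4: conclusion.* By Theorem 1, $\tau_\pm$ are continuous on $J$. By Step 3 they attain their maxima at interior points $z_\pm\to z_*$. At $z_+$ we have $\tau_+'=0$, so $u_{xx}$ has no limit there.

At $z_-$, alternative (a) is impossible. The value of $\Theta$ at this boundary point tends to $\Theta_*$. If $\Theta_*>5-2\sqrt6$, alternative (c) is also impossible for small costs, and the point is a corner. ∎

*Proof of Theorem 3.* Assumption (1.2) holds with $\gamma=\frac23$, and $\beta>\beta_0$ means $\nu(3)>0$. Since $\nu$ is concave and $\nu(0)=r$, it is positive on $[0,3]$. Solving $c^{-2/3}+c^{-1/3}=p$ gives

$$I(p)=\Big(\frac{1+\sqrt{1+4p}}{2p}\Big)^3=p^{-3}+p^{-3/2}+I_1(p),$$

where $|I_1|+|pI_1'|\le Cp^{-2}$ for all $p>0$. The positive linear map $I\mapsto Z$ in (2.1) commutes with $p\,\partial_p$ and sends $p^{-n}$ to $p^{-n}/\nu(n)$. At wealth $z=Z(p)$ we have $\pi=-mpZ'$, so

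$$
\begin{aligned}
\pi&=\frac{3m}{\nu(3)}p^{-3}+\frac{3m}{2\nu(3/2)}p^{-3/2}+O(p^{-2}),\\
x_M&=\frac{1-3m}{\nu(3)}p^{-3}+\frac{1-3m/2}{\nu(3/2)}p^{-3/2}+O(p^{-2}).
\end{aligned}\tag{6.2}
$$

The error terms are uniform as $\beta\downarrow\beta_0$, because $\nu(2)$ stays away from zero. Moreover, $Z$ solves the linear equation $\frac12\theta^2p^2Z''+(\beta-r+\theta^2)pZ'-rZ+I=0$. So $x_M$ is analytic and nonconstant, and its local maxima are strict.

(i) Let $\frac13<m<\frac23$. By (6.2), $x_M\to-\infty$ as $p\to0$. As $p\to\infty$, $x_M$ is positive and tends to zero. It therefore has a positive maximum, and Theorem 2 applies.

(ii) Let $m=\frac12$, and put $s=p^{-3/2}/\nu(3)$. As $\beta\downarrow\beta_0$,

$$\nu(n)\to\nu_0(n)=(3-n)\Big(\frac r3+\frac{n\theta^2}{2}\Big).$$

Using (6.2) and $T(c_M)=-pI'(p)$, we obtain, locally uniformly in $s>0$,

$$\frac{x_M}{\nu(3)}\to-\frac{s^2}2+\frac{s}{4\nu_0(3/2)},\qquad\frac{\pi}{\nu(3)}\to\frac{3s^2}{2}+\frac{3s}{4\nu_0(3/2)},\qquad\frac{T(c_M)}{\nu(3)}\to\frac{3s}2 .$$

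Hence $x_M$ has a positive local maximum at which $s\to1/(4\nu_0(3/2))$. There $mT(c_M)/\pi\to\frac23\nu_0(3/2)$. By (6.1) and $\theta^2=\sigma^2/4$,

$$\Theta_*\to1-\frac{2\nu_0(3/2)}{3\nu_0(2)}=\frac{3\sigma^2}{16r+12\sigma^2}\ge\frac3{28}>5-2\sqrt6 .$$

For $\beta$ close to $\beta_0$, Theorem 2 gives a corner. ∎

## 7. Conclusions

Under (1.2) the value function is locally $C^{1,1}$ in $\Omega'$, and this cannot be improved to $C^2$, even for a sum of two powers. Within $\mathcal O$, smooth fit fails exactly at the points of the buy boundary where the bond holding is stationary. Also within $\mathcal O$, every local maximum of the bond holding along the sell boundary with $\Theta>5-2\sqrt6$ is a corner. For power utilities the bond holding is linear along each boundary, which is why neither phenomenon appears in the theory of Davis and Norman.

We have not treated the axis $x=0$ or the set $c\le rx$. The finer shape of the sell boundary in case (c) of Theorem 1 also remains open.

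## References

Blanchet, A., Dolbeault, J. and Monneau, R., 2006, On the continuity of the time derivative of the solution to the parabolic obstacle problem with variable coefficients, J. Math. Pures Appl. **85**, 371–414.

Caffarelli, L.A., 1998, The obstacle problem revisited, J. Fourier Anal. Appl. **4**, 383–402.

Chen, X. and Dai, M., 2013, Characterization of optimal strategy for multiasset investment and consumption with transaction costs, SIAM J. Financial Math. **4**, 857–883.

Chen, X. and Qian, S., 2026, Regularity of concave singular control value functions, arXiv:2609.23028.

Dai, M., Jiang, L., Li, P. and Yi, F., 2009, Finite horizon optimal investment and consumption with transaction costs, SIAM J. Control Optim. **48**, 1134–1154.

Dai, M. and Yi, F., 2009, Finite-horizon optimal investment with transaction costs: a parabolic double obstacle problem, J. Differential Equations **246**, 1445–1469.

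Davis, M.H.A. and Norman, A.R., 1990, Portfolio selection with transaction costs, Math. Oper. Res. **15**, 676–713.

De Angelis, T., Ferrari, G. and Moriarty, J., 2015, A nonconvex singular stochastic control problem and its related optimal stopping boundaries, SIAM J. Control Optim. **53**, 1199–1223.

Fasano, A. and Primicerio, M., 1981, New results on some classical parabolic free-boundary problems, Quart. Appl. Math. **38**, 439–460.

Guo, X. and Tomecek, P., 2009, A class of singular control problems and the smooth fit principle, SIAM J. Control Optim. **47**, 3076–3099.

Herrero, M.A. and Velázquez, J.J.L., 1996, Singularity formation in the one-dimensional supercooled Stefan problem, European J. Appl. Math. **7**, 119–150.

Jeon, J., Kim, T. and Oh, J., 2026, Optimal consumption and trading with CRRA utility and proportional costs on two stocks, arXiv:2612.21309.

Karatzas, I., Lehoczky, J., Sethi, S. and Shreve, S., 1986, Explicit solution of a general consumption/investment problem, Math. Oper. Res. **11**, 261–294.

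Lieberman, G.M., 1996, Second Order Parabolic Differential Equations, World Scientific.

Schaeffer, D.G., 1976, A new proof of the infinite differentiability of the free boundary in the Stefan problem, J. Differential Equations **20**, 266–269.

Shreve, S.E. and Soner, H.M., 1994, Optimal investment and consumption with transaction costs, Ann. Appl. Probab. **4**, 609–692.

Soner, H.M. and Shreve, S.E., 1989, Regularity of the value function for a two-dimensional singular stochastic control problem, SIAM J. Control Optim. **27**, 876–907.

Soner, H.M. and Touzi, N., 2013, Homogenization and asymptotics for small transaction costs, SIAM J. Control Optim. **51**, 2893–2921.

Tourin, A. and Zariphopoulou, T., 1994, Numerical schemes for investment models with singular transactions, Computational Economics **7**, 287–307.
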